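# How far ranking can replace measurement in two-sample problems based on ranked sets

Claude

*Autonomous unpublished manuscript*

**Abstract** The P–P plot of two continuous distributions depends only on how units compare with one another. It can therefore be studied by ranking sets that contain units from both populations, without measuring them. We determine what such rankings are worth when ranking is perfect and each unit belongs to only one set. Suppose that $R$ sets of size at most $k$ are ranked and that $n$ of them may be measured in full. Over all adaptive designs and all estimators, the narrowest confidence band valid for all continuous distributions has Lévy half-width of order $\{k(n+\min(k,\log(eR)))\}^{-1/2}$. With no measurements, the half-width decreases as $R\to\infty$ to exactly $\frac12\tan\frac{\pi}{2k+2}$ for odd $k$ and $\frac12\sin\frac{\pi}{2k+2}$ for even $k$, and it is asymptotic to $\pi/(4\sqrt{k\log R})$ when $R\to\infty$ and $\log R=o(k)$. If the ROC curve is known to be concave, the limit as $R\to\infty$ has order $k^{-2}$.

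**Keywords** Ranked set sampling · Vertical shift function · P–P plot · ROC curve · Minimax confidence band · Moment problem

## 1 Introduction

Let $F$ and $G$ be continuous distribution functions. Their P–P plot is the curve traced by $(F(x),G(x))$. Its departure from the diagonal is the vertical shift function
$$\Lambda(p)=G\circ F^{-1}(p)-p,$$
and the ROC curve is $p-\Lambda(1-p)$. It is convenient to turn the plot through $45^\circ$. Put $H=(F+G)/2$ and
$$D(t)=\tfrac12(G-F)\circ H^{-1}(t),\qquad D(0)=D(1)=0 .$$
The plot is then $\{(t-D(t),\,t+D(t)):0\le t\le1\}$. The function $D$ ranges over the class $\mathcal D$ of all 1-Lipschitz functions on $[0,1]$ that vanish at both ends. The supremum distance between two members of $\mathcal D$ is the Lévy distance between their plots. In particular, $\sup|\hat D-D|\le w$ gives the band
$$\hat\Lambda(p-w)-2w\le\Lambda(p)\le\hat\Lambda(p+w)+2w,\qquad w<p<1-w .$$

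Inference on shift functions and ROC curves from simple random samples was developed by Doksum (1974) and Hsieh and Turnbull (1996), among others. Ranked set sampling (McIntyre, 1952) saves expensive measurements by first ranking small sets of units. Its theory for one distribution function is given in Stokes and Sager (1988) and Dümbgen and Zamanzade (2020), and Bohn and Wolfe (1992) treated the Wilcoxon–Mann–Whitney test. Ghosh and Tiwari (2007) found the limit laws of the shift processes for general ranked set samples and showed that balanced designs reduce their variances. They treated ranking as free, and left open how its cost should be weighed against that of measuring.

In the two-sample problem this question has a special feature. Ranks alone say nothing about a single distribution. The P–P plot, however, is unchanged by increasing transformations, and a set containing units from both populations carries information about it even if no unit is measured. If ranking is free, one must ask whether measuring is needed at all, and how many ranked sets replace one measured set.

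In this article we answer both questions. Up to constants, $R$ unmeasured sets of size $k$ are worth $\min(k,\log(eR))$ measured sets. We find the exact accuracy of unlimited ranking for every $k$, and the sharp constant for large $k$ in two ranges of $R$. We also show that unlimited ranking resolves concave ROC curves to order $k^{-2}$ rather than $k^{-1}$.

The closest earlier work lies in other fields. In signal detection theory, forced-choice experiments are known to give moments of the ROC curve (Iverson and Bamber, 1997), and they have been used to reconstruct it (Kellen et al., 2021). The probabilities of rank patterns are, up to factorials, the iterated integrals that form the signature of the plot. The patterns of all sizes together determine the plot; see Hambly and Lyons (2010), Chang et al. (2017) and Hàn et al. (2021). The least favorable pair in our Theorem 2 is the pulse sequence of Uhrig (2007) from quantum control, and Lemma 1 restates the property of it proved by Yang and Liu (2008). The matching upper bound is a case of Markov's $L$-problem of moments (Krein and Nudelman, 1977), which we solve directly.

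The orders $1/k$ and $(k\log R)^{-1/2}$ also occur in estimating a binomial mixing distribution (Tian et al., 2017; Vinayak et al., 2019). There the law of an observation is linear in the unknown, and lower bounds follow by matching moments. Here the pattern probabilities are polynomials of degree up to $k$ in the unknown, and there are exponentially many of them. We control all of them at once by a family of alternatives that is periodic and analytic in a shift parameter.

We write $\|\cdot\|$ for the supremum norm, $a\wedge b$ for the minimum, and $b_{r,k}$ for the Beta$(r,k-r+1)$ density. The level $\alpha\in(0,1/2)$ is fixed. The letters $c$ and $C$ denote positive constants that depend at most on $\alpha$ and may change from line to line.

Section 2 describes the designs and states the main results. Section 3 treats concave ROC curves and the Kolmogorov–Smirnov distance. The band is constructed in Sect. 4, and Sect. 5 gives some numerical values. Section 6 contains a discussion. The theorems are proved in the Appendix.

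## 2 Optimal width of the band

A *design with budget* $(k,R,n)$ draws at most $R$ sets. Each set consists of $a$ new independent units from $F$ and $b$ from $G$, where $a+b\le k$. The set is ranked without error. This reveals its *pattern* $\varepsilon\in\{-1,1\}^{a+b}$, where $\varepsilon_r=1$ if the $r$th smallest unit came from $G$. In at most $n$ of the sets, any or all of the units may be measured.

The compositions $(a,b)$ and all decisions to measure may be randomized and may depend on everything seen so far. The designs of Ghosh and Tiwari (2007) are those with $ab=0$ and one prescribed measurement in every set.

Let $w(k,R,n)$ be the infimum of all $w$ for which some design with this budget and some estimator $\hat D$ satisfy
$$P(\|\hat D-D\|\le w)\ge1-\alpha\quad\text{for all continuous }F,G .$$

**Theorem 1** *For all $k\ge1$, $R\ge1$ and $0\le n\le R$,*
$$\frac{c}{\sqrt{k\{n+(k\wedge\log(eR))\}}}\le w(k,R,n)\le\frac{C}{\sqrt{k\{n+(k\wedge\log(eR))\}}}.$$

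Thus the better of two simple plans is always optimal in order. One plan measures $n$ sets and ignores the others, and the other measures nothing. Screening any number of patterns to decide which sets to measure gains at most a constant factor.

We now take $n=0$. The transformation $H$ preserves ranks almost surely, and it gives the two populations the densities $1-D'$ and $1+D'$ on $[0,1]$. With $m=a+b$, the probability of a pattern is therefore
$$P_D(\varepsilon)=a!\,b!\int_{0<t_1<\dots<t_m<1}\prod_{r=1}^m\{1+\varepsilon_rD'(t_r)\}\,dt. \tag{1}$$
Call two members of $\mathcal D$ *$k$-equivalent* if these probabilities agree for all patterns of length at most $k$. Define
$$\rho_k=\begin{cases}\frac12\tan\dfrac{\pi}{2k+2},&k\text{ odd},\\[2mm]\frac12\sin\dfrac{\pi}{2k+2},&k\text{ even}.\end{cases}$$

**Theorem 2** *For every $k\ge1$, the largest distance between two $k$-equivalent members of $\mathcal D$ is $2\rho_k$, and*
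$$w(k,R,0)\downarrow\rho_k\quad\text{as }R\to\infty .$$
*If coverage is required only when $|D'|\le\gamma$, where $0<\gamma\le1$, the limit is $\gamma\rho_k$.*

*Remark 1* For $\gamma<1$, the restriction says that $dG/dF$ lies between $(1-\gamma)/(1+\gamma)$ and its reciprocal. The barrier is therefore not caused by singular pairs of distributions.

**Theorem 3** *Let $k\to\infty$.*

(a) *If $R\to\infty$ and $\log R=o(k)$, then $w(k,R,0)\sim\dfrac{\pi}{4\sqrt{k\log R}}$.*

(b) *If $R\ge4^k$, then $w(k,R,0)\sim\dfrac{\pi}{4k}$.*

## 3 Some special problems

Let $i+j\le k-1$. The integral $\int F^iG^j\,dF$ is the probability that a specified unit is the largest in a set of composition $(i+1,j)$, and $\int F^iG^j\,dG$ has a similar meaning. Hence, for every polynomial $Q$ of total degree at most $k-1$,
$$\int_0^1Q(t,D(t))\,dt\quad\text{and}\quad\int_0^1Q(t,D(t))D'(t)\,dt \tag{2}$$
take the same values at $k$-equivalent curves.

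Sets of size two thus identify the Wilcoxon–Mann–Whitney parameter. Sets of size three identify $\int D^2$, and so decide whether $F=G$; compare Lehmann (1951). The next two problems lie between these functionals and the unrestricted curve.

Let $\rho_k^{\rm ROC}$ be the limit of the optimal half-width, as $R\to\infty$ with $n=0$, when coverage is required only for concave ROC curves. This is the class of convex $D$. Let $\rho_k^{\rm KS}$ be the corresponding limit for a confidence interval for $\|F-G\|=2\|D\|$, valid for all continuous $F$ and $G$.

**Theorem 4** *For all $k\ge2$,*
$$\frac c{k^2}\le\rho_k^{\rm ROC}\le\frac C{k^2},\qquad\frac c{k^2}\le\rho_k^{\rm KS}\le\frac{C\log^2k}{k^2}.$$

*Remark 2* The gain from concavity is lost if each set contains at most one unit from $G$, as in the usual forced-choice experiment. By Bernstein's theorem on approximating $|x|$ (Bernstein, 1914) and duality, there are probability measures $\mu_1,\mu_2$ on $[0,1]$, symmetric about $1/2$, whose first $k$ moments agree and whose integrals of $|x-1/2|$ differ by at least $c/k$. Take $F$ uniform and $G_i(p)=2\int(p-x)_+\,d\mu_i(x)$. The $G_i$ are convex and 2-Lipschitz, and they differ by at least $c/k$ at $1/2$. Their first $k-1$ moments agree, so such sets cannot distinguish them.

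## 4 Construction of the band

Draw $R$ sets of size $k$, choosing the population of each unit by a fair coin. For each set let $S_r=(\varepsilon_1+\dots+\varepsilon_r)/k$, and let $\bar S_r$ be the average over the sets. For $1\le r\le k-1$, integration by parts gives
$$ES_r=\int_0^1P\{{\rm Bin}(k-1,t)\le r-1\}D'(t)\,dt=\int_0^1b_{r,k-1}(t)D(t)\,dt. \tag{3}$$
With $C_0$ the absolute constant of Lemma 3 in the Appendix, put
$$\mathcal C=\Big\{\tilde D\in\mathcal D:\ \max_{r<k}\Big|\bar S_r-\int b_{r,k-1}\tilde D\Big|\le\frac{C_0}{\alpha\sqrt{kR}}\Big\}.$$
Let $\hat D$ be the average of the upper and lower envelopes of $\mathcal C$, with $\hat D=0$ if $\mathcal C$ is empty. For $0\le x\le1$, define
$$I(x)=\sup_{v\ge0}(xv-\log\cosh v)=\tfrac12\{(1+x)\log(1+x)+(1-x)\log(1-x)\}.$$

**Theorem 5** *For all continuous $F,G$, all $R\ge1$ and every integer $j$ with $2\le j\le k-\sqrt k$, with probability at least $1-\alpha$,*
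$$\|\hat D-D\|\le\frac{\pi}{4j}+\frac{C}{\sqrt{kR}}\exp\Big\{kI\Big(\frac{j+\sqrt k}{k}\Big)\Big\}.$$

The estimator does not depend on $j$, and it attains both constants in Theorem 3. It uses only the frequency with which each rank is occupied by a unit from $G$. In those two ranges, neither the rest of the pattern nor an adaptive choice of compositions improves the worst-case width to first order.

## 5 Numerical illustration

Table 1 evaluates the limit in Theorem 2. Without measurements, a half-width of $0.05$ is impossible with sets of fewer than 15 units, however many sets are ranked.

**Table 1** Limiting half-width without measurements

| $k$ | 2 | 3 | 4 | 5 | 10 | 14 | 15 | 20 |
|---|---|---|---|---|---|---|---|---|
| $\rho_k$ | 0.2500 | 0.2071 | 0.1545 | 0.1340 | 0.0712 | 0.0523 | 0.0492 | 0.0374 |

For $k=3$, the least favorable pair is as follows. Let $q=2^{-1/2}$. Four consecutive intervals carry $G$-mass $1-q$, $F$-mass $q$, $G$-mass $q$ and $F$-mass $1-q$. Interchanging $F$ and $G$ changes no pattern probability for sets of size three. For example, a unit from $F$ exceeds two units from $G$ with probability $q(1-q)^2+1-q$. After the interchange the probability is $q^3$, and both numbers equal $q/2$.

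## 6 Discussion and conclusion

Ranking alone identifies the area under the ROC curve, but for the whole curve its returns diminish quickly. In the range of Theorem 3(a), doubling the set size has the same effect as squaring the number of sets. The optimal order of accuracy stops improving once $\log R$ is of order $k$.

The assumption that each unit belongs to one set is essential, since repeated comparisons would allow the whole sample to be sorted. If units are ranked by a continuous score rather than by the variable itself, the results for $n=0$ apply to the P–P plot of the score.

Some questions remain. The budget $n$ counts sets. The lower bound in Theorem 1 therefore also holds for $n$ single measurements, but we do not claim that it is then attained. For $\log R$ of order $k$ and $R<4^k$, we have the order of the width but not in general its constant. Theorem 4 concerns only the limit $R\to\infty$, and it leaves a logarithmic gap for the Kolmogorov–Smirnov distance.

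## Appendix: Proofs

In the first two lemmas, put $N=k+1$ and $\kappa=\max_j\sin(j\pi/N)$. Then $\kappa=1$ for even $N$ and $\kappa=\cos(\pi/2N)$ for odd $N$, so that $\rho_k=\frac\kappa2\tan(\pi/2N)$.

**Lemma 1** (Uhrig, 2007; Yang and Liu, 2008) *Define*
$$D_*\Big(\frac{1-\cos\theta}2\Big)=\frac12\int_0^\theta{\rm sgn}(\sin N\phi)\sin\phi\,d\phi,\qquad0\le\theta\le\pi .$$
*Then $D_*\in\mathcal D$ and $\|D_*\|=\rho_k$. For $0<\gamma\le1$, the functions $\gamma D_*$ and $-\gamma D_*$ are $k$-equivalent.*

*Proof of Lemma 1* Expand the product in (1). It suffices to show that each term with an odd number of factors $D_*'$ vanishes. The case $m=1$ then also gives $D_*(1)=0$.

Such a term is a multiple of $J_m(\pi)$, where $J_0=1$,
$$J_i(\theta)=\int_0^\theta J_{i-1}(\phi)f_i(\phi)\sin\phi\,d\phi ,$$
and each $f_i$ is $1$ or ${\rm sgn}\sin N\phi$. The Fourier series of the latter converges boundedly. We may therefore replace each occurrence of it by some $\sin rN\phi$ with $r$ odd.

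We claim the following for $i\le k$.

- If the number of sines among $f_1,\dots,f_i$ is even, then $J_i$ is a combination of $\cos(rN+l)\theta$ with $r$ even and $|l|\le i$.
- If that number is odd, then $J_i$ is a combination of $\sin(rN+l)\theta$ with $r$ odd and $|l|\le i$.

Assume this for $i-1$. In the even case, the product formulas make the integrand a combination of sines with $r$ even, and integration gives cosines and a constant. In the odd case, the integrand is a combination of cosines with $r$ odd. Their frequencies are nonzero because $|l|\le k<N$, so integration gives sines. This proves the claim, and $J_m(\pi)=0$ in the odd case.

By induction on $j$, the value of $D_*$ at $\theta=j\pi/N$ is $\frac12(-1)^{j-1}\tan(\pi/2N)\sin(j\pi/N)$. Since $D_*$ is linear in $t$ between these points, $\|D_*\|=\rho_k$. □

**Lemma 2** *If $W\in\mathcal D$ and $\int_0^1t^jW'(t)\,dt=0$ for $0\le j\le k-1$, then $\|W\|\le\rho_k$.*

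*Proof of Lemma 2* Put $V(x)=2W((1+x)/2)$ on $[-1,1]$ and $V=0$ elsewhere. Let
$$\Phi(z)=\int_{-1}^1\frac{V'(s)}{z-s}\,ds,\qquad z\notin[-1,1].$$
Since $|V'|\le1$, we have $|{\rm Im}\,\Phi|<\pi$, and hence $|\tanh(\Phi/4)|<1$. The moment conditions give $\Phi(z)=O(|z|^{-N})$ at infinity. Write $z=(\zeta+\zeta^{-1})/2$ with $|\zeta|<1$. By Schwarz's lemma,
$$\tanh(\Phi(z)/4)=\zeta^N\varphi(\zeta),$$
where $\varphi$ is analytic in the disc, $|\varphi|\le1$, and $\varphi$ is real on $(-1,1)$.

Let $\zeta=e^{-v-i\theta}$ with $v>0$ and $0<\theta<\pi$, so that $y={\rm Im}\,z=\sinh v\sin\theta$. Suppose that $\Phi(z)$ is real and nonzero, and write $|\varphi(\zeta)|=e^{-u}$. We claim that
$$y\le\kappa\sinh(v+u/N). \tag{4}$$

This is clear if $\sin\theta\le\kappa$. Otherwise $N\ge3$ is odd, and $\theta$ lies between the two multiples of $\pi/N$ closest to $\pi/2$. Let $\delta\in(0,\pi/2N]$ be its distance from the nearer one. Since $\tan(\pi/6)<2/\pi$,
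$$\sin\theta\le\kappa\{1+\delta\tan(\pi/2N)\}\le\kappa(1+2\delta/\pi). \tag{5}$$
As $\zeta^N\varphi(\zeta)$ is real, $|\sin\arg\varphi(\zeta)|=\sin N\delta>0$. In particular, $\varphi$ is not constant.

The hyperbolic distance from $e^{-v-i\theta}$ to $(-1,1)$ has hyperbolic sine $|\sin\theta|/\sinh v$. By the Schwarz–Pick lemma, $\varphi$ does not increase the distance to this diameter. Hence
$$\sinh u\ge\sin(N\delta)\sinh v\ge\sinh(v\sin N\delta),$$
and so $u/N\ge2\delta v/\pi$. It follows that $\sinh(v+u/N)\ge(1+2\delta/\pi)\sinh v$. Together with (5), this proves (4).

Define $v(y)$ by $y=\kappa\sinh v(y)$. By (4),
$$|\Phi(x+iy)|\le4\,{\rm artanh}\,e^{-Nv(y)}\quad\text{whenever }y>0\text{ and }\Phi(x+iy)\text{ is real}. \tag{6}$$

Let $U(x,y)$ be the Poisson integral of $V$ in the upper half-plane. Integration by parts gives $U_x=-{\rm Im}\,\Phi/\pi$ and $U_y=-{\rm Re}\,\Phi/\pi$. The function $M(y)=\max_x|U(x,y)|$ is locally Lipschitz, with $M(0+)=\|V\|$ and $M(\infty)=0$. At a maximizing $x$ we have $U_x=0$, so $\Phi$ is real there. Wherever $M$ is differentiable, $|M'(y)|=|U_y(x,y)|$ at that $x$. Thus (6) gives
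$$\|V\|\le\frac{4\kappa}\pi\int_0^\infty{\rm artanh}(e^{-Nv})\cosh v\,dv=\frac{4\kappa}{\pi}\sum_{r=1,3,5,\dots}\frac{N}{r^2N^2-1}=\kappa\tan\frac{\pi}{2N}.$$
The last step is the partial fraction expansion of the tangent. □

*Proof of Theorem 2* Let $\mathcal D'$ be a closed subset of $\mathcal D$. It is compact. Each $P_D(\varepsilon)$ is continuous in $D$, by weak convergence and the absence of ties. Let $d$ be the largest distance between $k$-equivalent members of $\mathcal D'$. We first show that the optimal half-width over $\mathcal D'$ decreases to $d/2$.

Equivalent curves give the same law of the data under every design with $n=0$. Since $\alpha<1/2$, no half-width below $d/2$ is possible.

Conversely, use all compositions equally often. Retain the members of $\mathcal D'$ whose pattern probabilities are within $R^{-1/3}$ of the observed frequencies. The retained set contains $D$ with probability tending to one, uniformly in $D$. By compactness its diameter is at most $d+o(1)$, uniformly in the data. The average of its two envelopes is within half that diameter of each of its members.

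Now take $\mathcal D'=\{D\in\mathcal D:|D'|\le\gamma\}$. Lemma 1 gives $d\ge2\gamma\rho_k$. If $D_1,D_2\in\mathcal D'$ are equivalent, then (2) shows that Lemma 2 applies to $(D_1-D_2)/(2\gamma)$. Hence $d\le2\gamma\rho_k$. □

**Lemma 3** *Under the design of Sect. 4, $E\max_r|\bar S_r-ES_r|\le C_0(kR)^{-1/2}$ for an absolute constant $C_0$.*

*Proof of Lemma 3* Let $(U_i,e_i)$, $i\le k$, be the values on the $H$ scale and the labels of the units in one set. These pairs are independent, $U_i$ is uniform, and $E(e_i\mid U_i)=D'(U_i)$. Put
$$Z_0(t)=k^{-1/2}\sum_i(1\{U_i\le t\}-t),\qquad Z_1(t)=k^{-1/2}\sum_i(e_i1\{U_i\le t\}-D(t)).$$
By the maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1), each moment of $Z^*=\|Z_0\|+\|Z_1\|$ is bounded uniformly in $k$ and $D$. By the same inequality, the oscillation of either process on an interval of length $\ell$ has $L_2$ norm at most $C\sqrt\ell$.

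Extend $D$ by zero, and let $g_r(y)=\sqrt k\{D(r/k-y/\sqrt k)-D(r/k)\}$. This function is 1-Lipschitz and vanishes at zero. Since $U_{(r)}=r/k-Z_0(U_{(r)})/\sqrt k$,
$$\xi_r:=\sqrt k\{S_r-D(r/k)\}=Z_1(U_{(r)})+g_r(Z_0(U_{(r)})),\qquad|\xi_r|\le Z^* .$$
We show that, for $0<\eta<1$, the class $\{\xi_r\}$ is covered by $\exp(C\eta^{-3/2})$ brackets of $L_2$ size $C\eta$. If $\eta\le k^{-1/8}$, this holds because the class has at most $\eta^{-8}$ members.

Otherwise, take a grid of mesh $\eta^2$ and consider the indices $r$ with $r/k$ within $\eta^2$ of a grid point $t$. On $\{Z^*\le k^{1/4}\}$ we have $|U_{(r)}-t|\le2\eta^2$. Hence
$$|\xi_r-Z_1(t)-g_r(Z_0(t))|$$
is at most the sum of the two oscillations on $[t-2\eta^2,t+2\eta^2]$ and the term $2Z^*1\{Z^*>k^{1/4}\}$. This bound does not depend on $r$ and has $L_2$ norm at most $C\eta$.

On $|y|\le\eta^{-1/2}$, the 1-Lipschitz functions vanishing at zero are covered by $\exp(C\eta^{-3/2})$ brackets of uniform width $\eta$. Outside this interval use the bracket $\pm|y|$. Its contribution has $L_2$ norm at most $C\eta$, because $EZ_0(t)^6\le C$. Multiplying by the number of grid points proves the covering bound.

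Since $\int_0^1\eta^{-3/4}d\eta<\infty$, the bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35), applied to the $R$ independent sets, gives the result. □

**Lemma 4** *Let $W\in\mathcal D$ and $[W]=\max_{r<k}|\int b_{r,k-1}W|$. For integers $2\le j\le k-\sqrt k$,*
$$\|W\|\le\frac\pi{4j}+C\,[W]\exp\Big\{kI\Big(\frac{j+\sqrt k}k\Big)\Big\}.$$

*Proof of Lemma 4* Write $t(\theta)=(1-\cos\theta)/2$. The odd $2\pi$-periodic function $f$ that equals $W(t(\theta))$ on $[0,\pi]$ has Lipschitz constant at most $1/2$.

Let $K$ be the kernel of degree $j-1$ with Fourier multipliers $\chi(\pi|l|/2j)$, $|l|<j$, where $\chi(x)=x\cot x$. Favard's theorem (DeVore and Lorentz, 1993, Chap. 7) states that $\|f-K*f\|\le\pi\|f'\|/(2j)$. Here this is at most $\pi/(4j)$.

The $L_1$ norm of $K$ is bounded by an absolute constant. Indeed,
$$\chi(x)=\frac\pi2\Big(\frac\pi2-x\Big)+\int_0^{\pi/2}\chi''(y)(y-x)_+\,dy ,$$
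and the triangular multiplier $(y-\pi|l|/2j)_+$ belongs to a nonnegative kernel of mass $y$.

Fix $\theta_0$ and put $T(\theta)=K(\theta_0-\theta)-K(\theta_0+\theta)$. This is an odd trigonometric polynomial. Thus $T(\theta)=\frac12Q(t(\theta))\sin\theta$ for a polynomial $Q$ of degree at most $j-2$, and $(K*f)(\theta_0)=\int_0^1QW$.

Let $m=k-2$ and $\pi_r(t)=\binom mrt^r(1-t)^{m-r}=b_{r+1,k-1}(t)/(m+1)$. Write $Q=\sum_{r=0}^ma_r\pi_r$. Then
$$\Big|\int_0^1QW\Big|\le A\,[W],\qquad A=\frac1{m+1}\sum_r|a_r| .$$
It remains to bound $A$.

For $0<p<1$, $q=1-p$ and $|\phi|<\pi$, put $z=pe^{i\phi}/(q+pe^{i\phi})$. Then $(q+pe^{i\phi})^mQ(z)=\sum_ra_r\pi_r(p)e^{ir\phi}$, so
$$|a_r|\pi_r(p)\le\frac1{2\pi}\int_{-\pi}^{\pi}|q+pe^{i\phi}|^m|Q(z)|\,d\phi. \tag{7}$$
For $p\in[r/(m+1),(r+1)/(m+1)]$, the index $r$ is a binomial mode, and Chebyshev's inequality gives $\pi_r(p)\ge c(1+mpq)^{-1/2}$. Also $mpq\ge1/8$ on at least half of this interval. Multiply (7) by $\sqrt{mpq}$, integrate over the interval, and sum over $r$. This gives
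$$A\le C\int_0^1\!\!\int_{-\pi}^{\pi}\sqrt{mpq}\;|q+pe^{i\phi}|^m|Q(z)|\,d\phi\,dp .$$

The map $(p,\phi)\mapsto z$ is one-to-one onto the plane less two real rays. Change to the coordinates $z=t(\theta-iv)$, with $v>0$ and $|\theta|<\pi$. We have
$$|z|+|1-z|=\cosh v,\qquad|t'(\theta-iv)|^2=|z(1-z)|,\qquad\log\frac z{1-z}=\log\frac pq+i\phi .$$
It follows that
$$|q+pe^{i\phi}|=\frac1{\cosh v},\qquad\sqrt{pq}=\frac{|\sin(\theta-iv)|}{2\cosh v},\qquad dp\,d\phi=\frac{dv\,d\theta}{\cosh^2v}.$$
Integral means of a polynomial increase with the radius, so $\int|T(\theta-iv)|\,d\theta\le e^{jv}\int|T(\theta)|\,d\theta\le Ce^{jv}$. Therefore
$$A\le C\sqrt k\int_0^\infty\frac{e^{jv}}{\cosh^kv}\,dv\le C\exp\Big\{kI\Big(\frac{j+\sqrt k}k\Big)\Big\}\int_0^\infty\sqrt k\,e^{-\sqrt k\,v}\,dv .$$
The last integral equals one. □

*Proof of Theorem 5* By (3), Lemma 3 and Markov's inequality, $D\in\mathcal C$ with probability at least $1-\alpha$. If $D_1,D_2\in\mathcal C$, then $W=(D_1-D_2)/2$ belongs to $\mathcal D$ and satisfies $[W]\le C_0/(\alpha\sqrt{kR})$. Lemma 4 thus bounds half the diameter of $\mathcal C$, which in turn bounds $\|\hat D-D\|$. □

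The lower bounds for finite $R$ use the following family. Let $p$ be an even positive density, let $h>0$, and put $\Omega=\pi/h$. Let $E_0=\bigcup_{i\in\mathbb Z}[2ih,(2i+1)h)$, and let $E_1$ be its complement. Define $F_s$ and $G_s$ by the densities
$$\frac{p(x-s)1_{E_e}(x)}{m_e(s)},\qquad m_e(s)=\int_{E_e}p(x-s)\,dx,$$
with $e=0$ and $e=1$ respectively. Write $D_s$ for their curve and $P_s$ for the pattern law of a set of given composition.

Increasing $s$ by $2h$ translates both distributions, so $P_s$ has period $2h$. Increasing $s$ by $h$ also interchanges them, so $D_h=-D_0$. By symmetry, $m_e(0)=m_e(h)=1/2$. At $s=0$, therefore, $H$ has density $p$, and $D_0$ has slope $-1$ on the image of $[0,h)$ under $H$. Hence
$$\|D_0\|\ge\frac12\int_0^hp(x)\,dx. \tag{8}$$

A valid band of half-width less than $\|D_0\|$ would distinguish $s=0$ from $s=h$ with both error probabilities at most $\alpha$. The Hellinger affinity of the two laws of the data would then be at most $2\sqrt{\alpha(1-\alpha)}<1$. To obtain the lower bound (8) on the half-width, it thus suffices to make the affinity close to one for every design.

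**Lemma 5** *The following hold for every composition of size at most $k$.*

(a) *If $p(x)\propto(\cosh1-\cos x)/(1+x^2)$ and $\Omega>k$, then $m_e\equiv1/2$ and $P_s$ does not depend on $s$.*

(b) *Let $0<\eta\le1$ and $p(x)\propto(\cosh x)^{-\eta}$. There are $k_\eta$ and $c_\eta\in(0,1]$ with the following property. If $k\ge k_\eta$, $1\le\lambda\le c_\eta k$ and $\Omega=\eta\sqrt{k\lambda}$, then for all real $s,s'$,*
$$|m_e(s)-\tfrac12|\le Ce^{-\Omega/2},\qquad\sum_\varepsilon\big\{\sqrt{P_s(\varepsilon)}-\sqrt{P_{s'}(\varepsilon)}\big\}^2\le Ce^{-(1-\eta/2)\lambda}.$$

*Proof of Lemma 5* Let "avg" denote the average over a period of real $s$. Suppose that $u$ has period $2h$ and is analytic on $|{\rm Im}\,s|\le\tau$. Shifting the contour shows that its Fourier coefficients satisfy
$$|\hat u_l|\le e^{-|l|\Omega\tau}\,{\rm avg}\,|u(s-i\tau\,{\rm sgn}\,l)|. \tag{9}$$
Note also that ${\rm avg}\,m_e=1/2$.

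(a) Here $p$ is entire, and $\int|p(x+i\tau)|\,dx\le Ce^{|\tau|}$ for $|\tau|\ge2$. Letting $\tau\to\infty$ in (9) shows that $m_e\equiv1/2$. Then $P_s(\varepsilon)$ is entire in $s$, with $|P_{s+i\tau}(\varepsilon)|\le C^ke^{k|\tau|}$ for $|\tau|\ge2$. Since $\Omega>k$, the same argument shows that it is constant.

(b) Here $p$ is analytic for $|{\rm Im}\,x|<\pi/2$, and
$$\frac{|p(x+i\tau)|^2}{p(x)^2}=\Big(1-\frac{\sin^2\tau}{\cosh^2x}\Big)^{-\eta}. \tag{10}$$
Using (9) with $\tau=1$ gives $|m_e(s)-1/2|\le Ce^{-\Omega/2}$ throughout $|{\rm Im}\,s|\le1/2$. For large $k$, the function $P_s(\varepsilon)$ is therefore analytic on this strip.

For $|\tau|\le1/2$, the ratio (10) is at most $1+\eta\tau^2\,{\rm sech}^2x+C\tau^4$. Integration by parts gives
$$\eta\int p\,{\rm sech}^2=\eta^2\int p\tanh^2\le\eta^2 .$$
The function $p\,{\rm sech}^2$ has bounded variation, so the integral of any translate of it over $E_e$ is half its total integral plus $O(h)$.

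Let $L$ be the complex ratio of the joint density of the set at $s\pm i\tau$ to that at the real point $s$. The preceding bounds give
$$E_s|L|^2\le\exp\{k\eta^2\tau^2+Ck\tau^2(h+\tau^2)+Cke^{-\Omega/2}\}.$$
Take $\tau=\lambda/\Omega=\eta^{-1}\sqrt{\lambda/k}$. If $k_\eta$ is large and $c_\eta$ is small, then $\tau\le1/2$ and $E_s|L|^2\le e^{1+(1+\eta/2)\lambda}$.

Let $\hat P_l(\varepsilon)$ be the Fourier coefficients of $s\mapsto P_s(\varepsilon)$. Then $\hat P_0$ is a probability law, and $P_{s\pm i\tau}(\varepsilon)=E_s(L1_\varepsilon)$, where $1_\varepsilon$ indicates the pattern $\varepsilon$. By (9) and the Cauchy–Schwarz inequality,
$$|\hat P_l(\varepsilon)|^2\le e^{-2|l|\lambda}\,\hat P_0(\varepsilon)\;{\rm avg}\,E_s(|L|^21_\varepsilon).$$
Divide by $\hat P_0(\varepsilon)$, sum over $\varepsilon$, and use Minkowski's inequality over $l\ne0$. This gives
$$\Big[\sum_\varepsilon\frac{\{P_s(\varepsilon)-\hat P_0(\varepsilon)\}^2}{\hat P_0(\varepsilon)}\Big]^{1/2}\le C\sum_{l\ge1}e^{-l\lambda+(1+\eta/2)\lambda/2}\le Ce^{-(1-\eta/2)\lambda/2}.$$
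The left side dominates the Hellinger distance from $P_s$ to $\hat P_0$. The triangle inequality completes the proof. □

*Proof of Theorem 1* We begin with the upper bound. Put $\omega=k\wedge\sqrt{k\log(eR)}$. For $k\ge64$, apply Theorem 5 with $j=\lfloor\omega/4\rfloor$. Since $I(x)\le x^2$, the exponent is at most $2+\frac18\log(eR)$. Hence $w(k,R,0)\le C/\omega$. For $k<64$, the same bound follows from $\|D\|\le1/2$.

If $n\ge1$, measuring $n$ sets in full reveals the pattern of one pooled set of size $nk$. Thus $w(k,R,n)\le w(nk,1,0)\le C/\sqrt{nk}$. The smaller of the two bounds has the required order.

For the lower bound, let $K>1$ be a large constant and put $\lambda=K\{n+\log(eR)\}$. There are two cases.

1. If $k\ge k_1$ and $\lambda\le c_1k$, use Lemma 5(b) with $\eta=1$ and $\Omega=\sqrt{k\lambda}$.
2. Otherwise, use Lemma 5(a) with $\Omega=\sqrt{Kk(n+k)}$.

In the second case, $n+(k\wedge\log(eR))$ is at least a positive multiple of $n+k$, the multiple depending only on $K$. In both cases, therefore, (8) has the order stated in the theorem. Also $nkh^2\le\pi^2/K$.

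We may suppose that every measured set is revealed completely. Let $f_s$ be its joint density, whose support does not depend on $s$. For both choices of $p$, the function $(\log p)''$ is bounded and $m_e(h/2)=1/2+O(h^2)$. Hence, pointwise,
$$\sqrt{f_0f_h}\ge e^{-Ckh^2}f_{h/2}. \tag{11}$$

Under any adaptive design, the likelihood is a product of a factor free of $s$, a factor $f_s$ for each measured set, and a factor $P_s(\varepsilon)$ for each other set. Let $y_i$ be the value of
$$\min\{1,\ P_0/P_{h/2},\ P_h/P_{h/2}\}$$
at the pattern of the $i$th set. By (11), the affinity between $s=0$ and $s=h$ is at least
$$e^{-Cnkh^2}E_{h/2}\prod_iy_i\ge e^{-C/K}\Big\{1-\sum_iE_{h/2}(1-y_i)\Big\}.$$

Given the past and the composition of the $i$th set, the mean of $1-y_i$ is at most the sum of the total variation distances from $P_{h/2}$ to $P_0$ and to $P_h$. This sum is at most $Ce^{-\lambda/4}$ in the first case and is zero in the second. The affinity is thus at least
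$$e^{-C/K}\{1-CR(eR)^{-K/4}\},$$
with $C$ independent of $K$. This tends to one as $K\to\infty$, uniformly in $k$, $R$, $n$ and the design. Fixing $K$ large enough proves the lower bound. □

*Proof of Theorem 3* (a) Fix $0<\eta<1$ and apply Theorem 5 with $j=\lfloor(1-\eta)\sqrt{k\log R}\rfloor$. Here $\sqrt k=o(j)$ and $j=o(k)$. Since $I(x)\sim x^2/2$ as $x\to0$, the second term of the bound is
$$k^{-1/2}R^{\{(1-\eta)^2-1\}/2+o(1)}=o(1/j).$$
Letting $\eta\downarrow0$ gives the upper bound.

For the lower bound, use Lemma 5(b) with $\lambda=(1+2\eta)\log R$. By conditioning successively on the sets, the affinity under any design with $n=0$ is at least $\{1-Ce^{-(1-\eta/2)\lambda}\}^R$. This tends to one, because $(1-\eta/2)(1+2\eta)>1$.

The inequality $\cosh x\ge e^{|x|}/2$ gives $p(0)\ge\eta\,2^{-\eta-1}$. Since $h=\pi/(\eta\sqrt{k\lambda})\to0$, (8) yields
$$w(k,R,0)\ge(1+o(1))\,\frac{2^{-\eta}}{\sqrt{1+2\eta}}\cdot\frac{\pi}{4\sqrt{k\log R}} .$$
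Now let $\eta\downarrow0$.

(b) The lower bound follows from Theorem 2, since $\rho_k\sim\pi/(4k)$. For the upper bound, take $j=\lfloor(1-\eta)k\rfloor$ in Theorem 5. As $I(1-\eta)<\log2$ and $\sqrt R\ge2^k$, the second term is exponentially small. Again let $\eta\downarrow0$. □

*Proof of Theorem 4* By the argument in the proof of Theorem 2, each limit is half the largest discrepancy in the target between $k$-equivalent members of the class concerned. For the upper bounds we may assume $k\ge3$. Put $m=\lfloor(k-1)/2\rfloor$, and let $D_1,D_2$ be $k$-equivalent.

*Upper bound for concave ROC curves.* Suppose that $D_1$ and $D_2$ are convex. For $|\beta|\le1$, put $Y_i(t)=\beta t-D_i(t)$ and $M_i=M_i(\beta)=\max Y_i\in[0,1]$. Since $D_i(t)=\sup_{|\beta|\le1}\{\beta t-M_i(\beta)\}$, it suffices to show that $|M_1-M_2|\le C/k^2$ for each $\beta$. Suppose $M_1<M_2$.

Let $\ell_i(y)$ be the length of $\{t:Y_i(t)\ge y\}$. Since $Y_i\ge-1$, (2) shows that $\int_{-2}^\infty Q\ell_i$ is the same for $i=1,2$ whenever $\deg Q\le k-2$. For every real polynomial $q$ of degree $m-1$, therefore,
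$$\int_{-2}^{M_2}(M_1-y)q^2\ell_2\,dy=\int_{-2}^{M_1}(M_1-y)q^2\ell_1\,dy\ge0 .$$
The function $\ell_2$ is concave and nonnegative on $[-2,M_2]$, so $\ell_2(y)/(M_2-y)$ is nondecreasing. Replacing this ratio by its positive value at $M_1$ can only increase the first integral. Hence
$$\int_{-2}^{M_2}(M_1-y)\,q(y)^2(M_2-y)\,dy\ge0. \tag{12}$$

Let $J$ be the orthogonal polynomial of degree $m$ for the weight $M_2-y$ on $[-2,M_2]$, and let $y^*$ be its largest zero. Take $q=J/(y-y^*)$. Orthogonality turns (12) into $M_1\ge y^*$. Now $J$ is a rescaled Jacobi polynomial $P_m^{(1,0)}$, whose largest zero is $1-O(m^{-2})$ (Szegő, 1975, Sect. 8.1). Thus $M_2-M_1\le C/k^2$. Extreme zeros are used in a similar way by de Klerk and Laurent (2020).

*Upper bound for the Kolmogorov–Smirnov distance.* Let $M_i=\max D_i$, and suppose $M_2=M_1+2d$ with $d>0$. Then $D_2\ge M_1+d$ on a set of length at least $d$. Let $T$ be the Chebyshev polynomial of degree $m$ for $[-1,M_1]$, bounded there by one. For $y\ge M_1+d$ we have $T(y)\ge\frac12(1+\sqrt d)^m$. By (2),
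$$1\ge\int_0^1T(D_1)^2=\int_0^1T(D_2)^2\ge\frac d4(1+\sqrt d)^{2m}.$$
Hence $d\le Ck^{-2}\log^2k$. The same argument applies to $-D_i$. Compare Laurent and Slot (2021).

*Lower bounds.* Let $\Psi$ be the distribution function with the Fejér density
$$\psi(x)=\frac1{2k}\Big\{\frac{\sin(\pi x/2k)}{\pi x/2k}\Big\}^2 ,$$
whose Fourier transform is supported in $[-\pi/k,\pi/k]$. Let $F$ be uniform on $[0,1]$. Let $G^{(s)}$ be the piecewise linear interpolant of $u^2$ at the knots $\Psi(s+j)$, $j\in\mathbb Z$. It is a convex distribution function, so the ROC curve is concave.

The $j$th interval between knots has $F$-mass $v_{-1}(s+j)$ and $G^{(s)}$-mass $v_1(s+j)$, where
$$v_{-1}(x)=\Psi(x+1)-\Psi(x),\qquad v_1(x)=\Psi(x+1)^2-\Psi(x)^2 .$$
Both functions are $O(x^{-2})$ and have Fourier transforms supported in $[-2\pi/k,2\pi/k]$.

Both densities are constant on each interval. The probability of a pattern of length $l\le k$ is therefore a sum over integers $0=d_1\le\dots\le d_l$, with nonnegative coefficients free of $s$, of the terms
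$$\sum_{j\in\mathbb Z}\ \prod_{r=1}^lv_{\varepsilon_r}(s+j+d_r).$$
The Fourier transform of $x\mapsto\prod_rv_{\varepsilon_r}(x+d_r)$ is continuous and supported in $[-2\pi,2\pi]$. It thus vanishes at every nonzero multiple of $2\pi$. By Poisson summation, each term is independent of $s$. All the pairs $(F,G^{(s)})$ are therefore $k$-equivalent.

Finally, $\|F-G^{(s)}\|=\frac14-\min_j\{\Psi(s+j)-\frac12\}^2$. Its values at $s=0$ and $s=1/2$ differ by
$$\{\Psi(\tfrac12)-\tfrac12\}^2\ge\frac4{\pi^4k^2}.$$
Since $\|F-G\|=2\|D\|$, this proves both lower bounds. □
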